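# Almost-Everywhere Coordination under Denial-of-Service: The Exact Loss for Polling Agents with Small Clock Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case guarantees for consensus under Denial-of-Service (DoS) usually end at a threshold on the frequency and duration of the attack. We determine what can be guaranteed beyond it. We consider $n$ agents that poll their neighbors over a shared medium at a bounded rate, learn only from their own attempts, and use clocks whose rates may vary within a tolerance $\delta$. The attacker knows the protocol. For every attack frequency and every duty cycle below one, we give an explicit integer $K$, bounded independently of $n$, with two properties. For every $\delta>0$, no protocol can prevent $K$ agents from being silenced forever by attacks with a large enough burst allowance. If $\delta$ is below an explicit bound, fixed public timetables let all but $K$ agents communicate in every window of length $O(\log n)$. A self-triggered ternary protocol then brings all but $K$ agents to local agreement on any connected graph, which is optimal when $K\ge2$. Consensus of all agents can be guaranteed for some $\delta>0$ if and only if $K\le1$.

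## I. Introduction

Cyber-physical systems that coordinate over a shared medium are exposed to Denial-of-Service (DoS), since one jammer can interrupt all their links at once. The standard worst-case model, due to De Persis and Tesi [4], leaves the strategy of the attacker free. It limits only the average frequency $1/\tau_f$ and the duty cycle $1/\tau_d$ of the attack.

Senejohnny, Tesi and De Persis [1] brought this model to distributed control. They proved that a variant of the self-triggered protocol of [3] reaches consensus if

$$\frac1{\tau_d}+\frac{\Delta_*}{\tau_f}<1, \tag{1}$$

where $\Delta_*$ is the retry period of the slowest agent. Condition (1) ensures *Persistency-of-Communication* (PoC): every agent gets through in every sufficiently long window. The same inequality governs independent link failures [2] and single loops with predictors [5]. Cetinkaya et al. [6] removed the frequency restriction by randomizing the attempts, provided the attacker cannot know of an attempt before it is made. This excludes a jammer that knows the schedule, or reacts in time to destroy the packet.

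In this paper we ask how much of a network such a jammer can disable when (1) fails. It can certainly block one agent. Since it acts on the whole medium, one might expect it to block all of them. We show that, when clock drift is small, the loss can be held to a number that does not grow with the network, and we find that number. When all agents have the same minimum polling interval $\Delta$, it is the largest $K\le n$ such that

$$1-\Big(1-\frac s\Delta\Big)^K\le\frac1{\tau_d}+\frac s{\tau_f}\qquad\text{for all } s\in[0,\Delta].$$

The upper bound holds for clock drift below an explicit, conservative level. It rests on a version of PoC that allows $K$ exceptions, and it needs neither synchronization nor secrecy. The lower bound holds for every positive drift tolerance, provided the burst constants of the attack are large enough. It covers every protocol in which agents learn only from their own polls.

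Under these assumptions, we obtain the exact number of agents that must be left out of local agreement, on every connected graph and for all attack parameters. In particular, the exact condition for consensus of all agents, with equal polling intervals, is

$$\frac1{\sqrt{\tau_d}}+\frac{\Delta}{2\tau_f}<1. \tag{2}$$

On well-connected graphs, all but a bounded number of agents also agree on a common value far outside (2). For a fixed small drift $\delta$ and a fixed duty cycle, the loss stays bounded up to attack frequencies of order $1/(\delta\Delta)$, and no further.

Giving up a few nodes in order to save the rest is the idea of almost-everywhere agreement, introduced by Dwork et al. [7]; see [10] for blocking adversaries. Deterministic information exchange among most nodes of a jammed multi-channel radio network is studied in [8], [9]. Those works assume synchronous rounds and bound the number of nodes or channels under attack. Here there is one channel and no common time, and the number of victims has to be derived from temporal constraints. Our proofs use random nonadaptive schedules, as in multiple-access theory [11], and the device of prolonging DoS intervals from [1], [4]. Schedules that work under unknown offsets go back to [12]. The attack balances its two budgets by the method of Blackwell [14], in its virtual-queue form [15].

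Section II describes the model. Section III states and proves the results. Section IV evaluates them on an example, and Section V lists open questions.

*Notation.* For $A,B\subset\mathbb R$, $|A|$ is the Lebesgue measure of $A$ and $A+B=\{a+b: a\in A,\ b\in B\}$. We write $a_+=\max\{a,0\}$, and $\|\cdot\|$ is the Euclidean norm.

## II. Problem Formulation

### A. Distributed Control System

The agents $I=\{1,\dots,n\}$, $n\ge2$, are the nodes of a connected undirected graph $G$ with Laplacian $L$. Agent $i$ has neighbors $\mathcal N_i$, degree $d_i\le d_{\max}$, and dynamics $\dot x_i=u_i$. Let

$$\operatorname{ave}_i(x)=\sum_{j\in\mathcal N_i}(x_j-x_i).$$

Given $\varepsilon>0$, agent $i$ is in *local agreement* if $|\operatorname{ave}_i(x)|<\varepsilon$. Let $\operatorname{viol}(x)$ be the number of agents that are not. The consensus set of [1], [3] is $\mathcal E=\{x:\operatorname{viol}(x)=0\}$.

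Agent $i$ reads time from a clock $C_i$. The value $C_i(0)$ is arbitrary, and

$$(1-\delta)(t-\tau)\le C_i(t)-C_i(\tau)\le t-\tau,\qquad t\ge\tau\ge0. \tag{3}$$

We call $\delta\in[0,1[$ the *drift*. The medium requires the polling attempts of agent $i$ to be at least $\Delta_i>0$ apart on its clock. We number the agents so that

$$\Delta_*:=\Delta_1\ge\Delta_2\ge\dots\ge\Delta_n .$$

In [1], $\Delta_i=\varepsilon/(4d_i)$. We treat the $\Delta_i$ as given, independently of $\varepsilon$.

A successful attempt by $i$ returns the differences $x_j-x_i$, $j\in\mathcal N_i$, and possibly the contents of the neighbors' memories. A denied attempt returns only the fact that it failed. A *protocol* is any deterministic rule by which each agent chooses its input and its attempts from its clock reading and the outcomes of its own past attempts. The rule may depend on the identity of the agent, on $G$, and on all parameters of the problem.

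### B. Denial-of-Service

A DoS signal is a finite or infinite sequence of separated intervals $H_q=[h_q,h_q+\tau_q[\ \subset\mathbb R_{\ge0}$. An attempt is denied exactly when it falls in some $H_q$. Let $n_D(\tau,t)$ be the number of $h_q$ in $[\tau,t[$, and let $\Xi(\tau,t)=[\tau,t]\cap\bigcup_qH_q$. Fix $\tau_f\in\,]0,\infty[$ and $\tau_d\in\,]1,\infty[$, and write

$$\sigma=1/\tau_f,\qquad \rho=1/\tau_d .$$

**Assumption 1 (DoS frequency).** For some $\eta\ge0$, $n_D(\tau,t)\le\eta+\sigma(t-\tau)$ whenever $t\ge\tau\ge0$.

**Assumption 2 (DoS duration).** For some $\kappa\ge0$, $|\Xi(\tau,t)|\le\kappa+\rho(t-\tau)$ whenever $t\ge\tau\ge0$.

A signal satisfying both is *admissible*, and $\eta,\kappa$ are its *burst constants*. Unlike [1], we do not require $\tau_f>\Delta_*$. Our point of departure is the following result.

**Theorem 1** ([1]). *Let $\delta=0$ and $\Delta_i=\varepsilon/(4d_i)$. If (1) holds, the protocol of [1] steers $x$ in finite time to a point of $\mathcal E$, for every initial state and every admissible DoS signal.*

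### C. Discussion

A guarantee must hold for all clocks satisfying (3) and all admissible signals. The attacker need not control the clocks: (3) is simply all that the designer knows about them. Randomized protocols are covered when the attacker knows the random choices, since these can then be fixed in advance.

As in [1], polls are instantaneous and do not collide, a polled agent is passive, and the DoS status is tested only at attempts. The last two features matter for the impossibility results. Agents that listen continuously can extract timing information from a jammed channel [16], and we make no optimality claim for them.

## III. Main Results

### A. Silencing Number and Modified Consensus Protocol

An agent is *silenced* if none of its attempts succeeds. For $0\le k\le n$ and $s\ge0$, let

$$F_k(s)=1-\prod_{i=1}^k\Big(1-\frac s{\Delta_i}\Big)_+ ,$$

and define the *silencing number*

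$$K=\max\{k\le n:\ F_k(s)\le\rho+\sigma s\ \text{ for all } s\ge0\}. \tag{4}$$

To interpret (4), suppose that the $k$ slowest agents poll periodically with independent uniform phases. Then $F_k(s)$ is the probability that one of them has attempted within the last $s$ time units. On the other side, $\rho+\sigma s$ bounds the long-run fraction of instants at which DoS has been active within the last $s$ time units.

Condition (1) is equivalent to $K=0$. In general,

$$K\le e^{z}\,\frac{\Delta_*}{\tau_f},\qquad\text{where } z>0 \text{ solves } (1+z)e^{-z}=1-\rho. \tag{5}$$

Indeed, if $k>e^z\sigma\Delta_*$ and $s=z\Delta_*/k$, then $F_k(s)\ge1-e^{-z}$ and $\sigma s<ze^{-z}$, so $F_k(s)>\rho+\sigma s$.

A *timetable* for agent $i$ is a set $S_i\subset\mathbb R$ of clock readings, called *slots*, at least $\Delta_i$ apart. We say that **$(k,W)$-PoC** holds if, in every interval $[\tau,\tau+W[$ with $\tau\ge0$, all but at most $k$ agents reach a slot at a DoS-free instant. The exceptional agents may depend on $\tau$.

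We now construct timetables. Take $m\le n$ and $s>0$ such that

$$\mu:=F_m(s)-\rho-\sigma s>0. \tag{6}$$

If $K<n$, this is possible with $m=K+1$. Set $y=\max\{1,ms/\Delta_n\}$ and

$$\ell=\frac{8y\Delta_*}{\mu},\qquad M=\Big\lceil\frac{64y^2}{\mu^2}\Big\rceil,\qquad \xi=\frac{\mu}{16}\min\{\tau_f,\Delta_*\},$$

$$\delta_0=\frac{\xi}{M\ell},\qquad R=\Big\lceil\log_2\frac{2n^2}{\delta_0}\Big\rceil,\qquad P=RM\ell . \tag{7}$$

Then

$$10^{-4}\,\frac{\mu^4}{y^3}\min\Big\{1,\frac{\tau_f}{\Delta_*}\Big\}\le\delta_0\le\frac\mu{16}.$$

For fixed $m,s,\mu,\tau_f,\Delta_*,\Delta_n$, the bound $\delta_0$ does not depend on $n$, and $P=O(\log n)$.

Each agent divides its local time into *frames* of length $\ell$. It draws independent phases $U_{i,b}$, $0\le b<RM$, uniformly in $[0,\Delta_i[$, repeats them periodically in $b$, and sets

$$S_i=\bigcup_{b\in\mathbb Z}\ (b\ell+U_{i,b}+\Delta_i\mathbb Z)\cap[b\ell,(b+1)\ell-\Delta_i[\ . \tag{8}$$

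Thus the agent may poll at full rate within a frame, and it changes phase between frames. The phases are drawn once and may then be disclosed to the attacker.

**Proposition 1 (Almost-everywhere PoC).** *Assume (6) and $\delta\le\delta_0$. With probability at least $1-(2n)^{-m}$, the timetables (8) have the following property. For all clocks satisfying (3) and all admissible DoS signals, $(m-1,W)$-PoC holds with*

$$W=P+\frac4\mu\big(\kappa+(\eta+2)\tau_f\big). \tag{9}$$

The next result shows that $m=K+1$ cannot be improved.

**Proposition 2 (Silencing).** *Let $\delta>0$. There are $\eta,\kappa$, depending only on $\delta,\rho,\sigma,\Delta_1,\dots,\Delta_K$, with the following property. For every protocol there exist clocks satisfying (3) and an admissible DoS signal with these burst constants under which agents $1,\dots,K$ are silenced, whatever the initial state.*

To use Proposition 1, we keep the ternary control law of [1], [3] and restrict the polls to the slots.

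---

**Modified Consensus Protocol** (for each $i\in I$)

1. Set $u_i=0$ and wait for the next slot of $S_i$.
2. Attempt to poll the neighbors.
3. If the attempt is denied, or returns $|\operatorname{ave}_i|<\varepsilon$, go to step 1.
4. Otherwise apply $u_i=\operatorname{sign}(\operatorname{ave}_i)$ for $|\operatorname{ave}_i|/(4d_i)$ units of local time, using the measured value, and go to step 1.

---

**Theorem 2 (Exact loss).** *Consider the polling model of Section II on any connected graph.*

*(i) Let $K<n$. Take $m=K+1$, $\delta\le\delta_0$, and timetables with the property in Proposition 1. For all initial states, clocks satisfying (3) and admissible DoS signals, the modified protocol converges in finite time to a point $x^*$ with $\operatorname{viol}(x^*)\le K$. Moreover, with $V_0=\frac12x(0)^\top Lx(0)$,*

$$\big|\{t:\operatorname{viol}(x(t))>K\}\big|\le W+\frac{4V_0}{\varepsilon}+\frac{16d_{\max}V_0}{\varepsilon^2}\,W. \tag{10}$$

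*(ii) Let $K\ge2$ and $\delta>0$. For every protocol and every $\varepsilon>0$, there exist an initial state, clocks satisfying (3), and an admissible DoS signal with the burst constants of Proposition 2, such that $\operatorname{viol}(x(t))\ge K$ at arbitrarily large times.*

**Corollary 1 (Consensus of all agents).** *In the same model, the following are equivalent.*

*(a) There exist $\delta>0$ and a protocol under which $x(t)\in\mathcal E$ for all large $t$, for all initial states, clocks satisfying (3) and admissible DoS signals.*

*(b) $K\le1$.*

*If $\Delta_1=\Delta_2=\Delta$, both are equivalent to (2).*

Local agreement with $K$ exceptions does not make the remaining states close to each other, because two silenced agents can sustain a gradient between them. Two other control laws avoid this.

The *max rule* uses the same polls. An agent that measures $g=\max_{j\in\mathcal N_i}(x_j-x_i)\ge\varepsilon$ applies $u_i=1$ for $g/2$ units of local time. Otherwise it waits for its next slot with $u_i=0$.

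The *link rule* uses the edge-based architecture of [2], [3]. There $\dot x_i=\sum_{j\in\mathcal N_i}u_{ij}$, and each link has one clock shared by its endpoints. We give each link a timetable. A link that measures $|x_j-x_i|\ge\varepsilon$ applies $u_{ij}=-u_{ji}=\operatorname{sign}(x_j-x_i)$ for $|x_j-x_i|/(2d_i+2d_j)$ units of its local time. Otherwise it waits for its next slot with zero input. For this rule, (4) and (6)–(9) are computed with the links in place of the agents.

**Theorem 3 (Almost-everywhere agreement).** *Suppose that $K$ is smaller than the number of agents in (i), or of links in (ii). Take $m=K+1$, $\delta\le\delta_0$, and timetables with the property in Proposition 1. For all initial states, clocks satisfying (3) and admissible DoS signals, both rules converge in finite time to a point $x^*$, and the following hold.*

*(i) Under the max rule, if $G$ is $(K+1)$-connected, all but at most $K$ agents end within $n\varepsilon$ of $\max_jx_j(0)$. For $\delta>0$, no polling protocol guarantees this with fewer exceptions.*

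*(ii) Under the link rule, if $G$ is $(K+1)$-edge-connected, all agents end within $n\varepsilon$ of the initial average $\bar x$. Suppose instead that, for some $\beta>0$, every set of $k\le n/2$ agents has at least $\beta k$ outgoing links, and $n>3K/\beta$. Then all but at most $K/\beta$ agents satisfy*

$$|x_i^*-\bar x|\le n\varepsilon+\frac{K}{\beta n}\Big(\max_jx_j(0)-\min_jx_j(0)\Big).$$

By (5), for small drift the link rule achieves practical average consensus on a $\lambda$-edge-connected graph whenever $\Delta_*/\tau_f<\lambda e^{-z}$. Connectivity therefore raises the tolerable frequency, even though every attack hits all links at once.

The last two results concern the drift and the window length. Let $\nu=\max\{1,\Delta_*/\tau_f\}$.

**Proposition 3 (Fixed drift).**

*(i) If $\delta\nu\le(1-\rho)^2/500$, there are timetables that ensure $(k,W')$-PoC for all clocks satisfying (3) and all admissible DoS signals. Here $k<1000\,\nu/(1-\rho)^2$, and $W'=O(\log n)$ for fixed $\Delta_*,\rho,\sigma,\eta,\kappa$.*

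*(ii) If $\delta\Delta_n/\tau_f\ge1-\rho$, then for every protocol some clocks satisfying (3) and some admissible DoS signal silence all $n$ agents.*

The convergence proofs use only PoC and $\delta\le1/3$. Under (i), the guarantees in Theorems 2 and 3 therefore hold with $k,W'$ in place of $K,W$.

**Proposition 4 (Logarithmic windows are necessary).** *Let all $\Delta_i$ equal $\Delta$, and let $\rho+\sigma\Delta>1$. There are $c>0$, $\eta$ and $\kappa$, independent of $n$, with the following property. For every protocol, even with perfect clocks, some admissible signal with these burst constants leaves at least $\sqrt n$ agents without a successful attempt before time $c\lfloor\frac12\log_2n\rfloor$.*

**Remark 1.** Proposition 2 needs $\delta>0$, and the burst constants in its proof grow as $\delta\to0$. With perfect clocks, two agents could alternate and act as one agent with period $\Delta/2$. By the PoC argument of [1], they could not both be silenced when $\rho+\sigma\Delta/2<1$, which is weaker than (2). Any positive drift tolerance removes this option, because agents that hear nothing cannot maintain their relative phase.

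### B. Analysis of the Timetables

We first reduce the possible clocks to finitely many. Fix $\xi>0$, $\Lambda\ge2\xi$ and an integer $R\ge1$. Put $P=R\Lambda$ and $\bar\delta=\xi/\Lambda$. A *staircase* is a function

$$c(v)=v+o_{\lfloor v/\Lambda\rfloor},\qquad v\in[0,P[,$$

where $o_0\in\xi\mathbb Z\cap[0,P[$ and $o_{r+1}\in\{o_r,o_r-\xi\}$. We call the intervals $[r\Lambda,(r+1)\Lambda[$ *epochs*.

A staircase takes its values in $[o_0,o_0+P[$. Only consecutive epochs can have overlapping images, and the overlap has length at most $\xi$. Hence each value is taken at most twice, and $|c(\Gamma)|\ge|\Gamma|-R\xi$ for measurable $\Gamma$.

The number $\mathcal S$ of staircases is at most $(P/\xi+1)2^{R-1}\le R2^R/\bar\delta$. Since $R4^R\le e^{2R}$,

$$\mathcal S\,e^{-2R}\le2^{-R}/\bar\delta. \tag{11}$$

**Lemma 1.** *Let $C$ satisfy (3) with $\delta\le\bar\delta$, and let $\tau\ge0$. There are a staircase $c$ and an integer $j$ such that*

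$$0\le C(\tau+v)-jP-c(v)<2\xi\qquad\text{for all } v\in[0,P[.$$

*Proof.* The function $e(v)=C(\tau+v)-jP-v$ is nonincreasing, and it falls by at most $\xi$ per epoch. Choose $j$ so that $e(\Lambda)\in[0,P[$, and take $o_r=\xi\lfloor e((r+1)\Lambda)/\xi\rfloor$. ∎

We also use McDiarmid's inequality [13]. If $X$ is a function of independent variables, and changing the $j$-th variable alters $X$ by at most $b_j$, then for $a>0$

$$\Pr(X\le\mathbb EX-a)\le\exp\Big(-2a^2\big/\textstyle\sum_jb_j^2\Big).$$

*Proof of Proposition 1.* Use staircases with $\Lambda=M\ell$, so that $\bar\delta=\delta_0$. Let

$$s_i=\min\{s,\Delta_i\},\qquad p_i=s_i/\Delta_i\le y/m,\qquad Z_i=S_i+[0,s_i[\ .$$

Fix a set $B$ of $m$ agents and a staircase $c_i$ for each $i\in B$. Define

$$X=\big|\{v\in[0,P[\ :\ c_i(v)\in Z_i\text{ for some } i\in B\}\big|.$$

*Step 1: the mean of $X$.* Call a clock reading *regular* for $i$ if it lies in $[b\ell+\Delta_i,(b+1)\ell-\Delta_i[$ for some $b$. A regular reading belongs to $Z_i$ with probability $p_i$. The agents draw their phases independently, and $1-\prod_{i\in B}(1-p_i)\ge F_m(s)$ by the ordering of the $\Delta_i$. So $v$ is counted in $X$ with probability at least

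$$F_m(s)-\sum_{i\in B}p_i\,\mathbf 1\{c_i(v)\text{ is not regular for } i\}.$$

In each epoch $c_i$ sweeps an interval of length $M\ell$, of which a fraction $2\Delta_i/\ell$ is not regular. Therefore

$$\mathbb EX\ge\big(F_m(s)-2y\Delta_*/\ell\big)P=\big(F_m(s)-\mu/4\big)P .$$

*Step 2: concentration.* The part of $Z_i$ generated by one phase $U_{i,b}$ is $P$-periodic and has measure at most $p_i\ell$ per period. Its preimage under $c_i$ has measure at most $2p_i\ell$. Changing one of the $mRM$ phases therefore changes $X$ by at most $2y\ell/m$. McDiarmid's inequality with $a=\mu P/4$ gives

$$\Pr\big(X\le(F_m(s)-\mu/2)P\big)\le\exp\Big(-\frac{\mu^2RMm}{32y^2}\Big)\le e^{-2Rm}.$$

There are at most $(n\mathcal S)^m$ choices of $B$ and of the staircases. By (11) and (7), the probability that this event occurs for any of them is at most $(n2^{-R}/\delta_0)^m\le(2n)^{-m}$. Fix timetables for which it occurs for none.

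For arbitrary clocks satisfying (3) and any set $B$ of $m$ agents, let

$$Y=\big\{t\ge0:\ S_i\ \cap\ ]C_i(t)-s-2\xi,\ C_i(t)]\ne\emptyset\ \text{ for some } i\in B\big\}.$$

By Lemma 1 and the periodicity of the timetables,

$$|Y\cap[\tau,\tau+P[\,|\ge(F_m(s)-\mu/2)P\qquad\text{for every }\tau\ge0. \tag{12}$$

*Step 3: the cost to the attacker.* Let $s'=(s+2\xi)/(1-\delta)$. Since $\sigma s<1$, $\sigma\xi\le\mu/16$ and $\delta\le\mu/16$,

$$\sigma s'=\sigma s+\frac{\delta\sigma s+2\sigma\xi}{1-\delta}\le\sigma s+\frac\mu4<1 .$$

Let $J=[\tau,\tau+w[$, where $w$ is a multiple of $P$. Suppose that every slot reached in $J$ by an agent of $B$ falls under DoS.

If $t\in Y\cap J$ and $t\ge\tau+s'$, then by (3) an agent of $B$ reaches a slot in $]t-s',t]$. Hence $t\in[h_q,h_q+\tau_q+s'[$ for some $H_q$ meeting $J$. At most $\eta+\sigma w+1$ DoS intervals meet $J$, so

$$|Y\cap J|\le\kappa+\rho w+s'(\eta+\sigma w+2).$$

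Comparing with (12), and using (6) and $s'<\tau_f$, we obtain

$$\mu w/4\le\kappa+(\eta+2)\tau_f .$$

An interval of length $W$ contains an interval whose length $w$ is a multiple of $P$ with $w>W-P$. By (9), such a $w$ violates the last inequality. Hence, in every interval of length $W$, each set of $m$ agents has a member that reaches a DoS-free slot. ∎

*Proof of Proposition 3(i).* Put $\alpha=1-\rho$ and use staircases with

$$\xi=\frac{\Delta_*}{\lceil12\nu/\alpha\rceil},\qquad\Lambda=2\Delta_*\lceil17/\alpha\rceil,\qquad R=\lceil2\log_2(2n/\bar\delta)\rceil .$$

Then $1/\bar\delta$ is an integer between $408/\alpha$ and $468\nu/\alpha^2$, so $\delta\le\bar\delta$. Let $m=2/\bar\delta$ and $k=m-1$.

Divide local time into blocks of length $\Delta_*$. For each of the $P/\Delta_*$ blocks of a period, each agent draws a uniform point and a fair bit, and it repeats these periodically. The point is a slot if the bit of its block is 1 and the bit of the previous block is 0. Slots never lie in adjacent blocks, so this is a timetable.

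Let $A$ be a measurable subset of a half-open interval of length $P$, viewed modulo $P$. A block has a slot in $A$ with probability $|A\cap\text{block}|/(4\Delta_*)$. These events are independent for blocks of equal parity, and one parity class carries at least half of $A$. Thus

$$\Pr(S_i\cap A=\emptyset)\le e^{-|A|/(8\Delta_*)}.$$

Divide $[0,P[$ into cells of length $\xi$, and let $\Gamma$ be a union of cells with $|\Gamma|\ge\alpha P/2$. For any staircase, $|c(\Gamma)|\ge(\alpha/2-\bar\delta)P\ge0.48\,\alpha P$. So $S_i$ misses $c(\Gamma)$ with probability at most $e^{-2R}$.

There are at most $2^{P/\xi}=2^{Rm/2}$ sets $\Gamma$. By (11), the probability that for some $\Gamma$ there are $m$ agents, each missing $c(\Gamma)$ for some staircase $c$, is at most

$$2^{Rm/2}\big(n2^{-R}/\bar\delta\big)^m\le2^{-m}.$$

Fix timetables for which this does not happen.

Now let $J$ be a time interval whose length $w$ is a multiple of $P$, divided into cells of length $\xi$. Call a cell $[t,t+\xi[$ *clear* if $[t-3\xi,t+\xi[$ lies in $J$ and is DoS-free. The other cells have total length at most $\kappa+\rho w+5\xi(\eta+\sigma w+2)$. We have $\sigma\xi\le\alpha/12$ and $5\xi\le\Delta_*$. So the clear cells fill a fraction at least $\alpha/2$ of $J$ once

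$$w\ge w_1:=12\big(\kappa+(\eta+2)\Delta_*\big)/\alpha .$$

They then fill at least that fraction of one of the periods that make up $J$.

Apply Lemma 1 on that period. For all but at most $k$ agents, there is an instant $t$ in a clear cell such that $]C_i(t)-2\xi,C_i(t)]$ contains a slot. This slot is reached in $]t-3\xi,t]$, hence in $J$ and at a DoS-free instant. We may take $W'=P+w_1$. ∎

### C. Construction of the Attacks

In this subsection we rescale time so that $\Delta_*=1$, and we take $C_i(0)=0$. Given a protocol, let $A_i$ be the set of clock readings at which agent $i$ attempts if all its attempts are denied. This set does not depend on the initial state or on the other agents. By induction on the attempts, agent $i$ is silenced whenever DoS covers all instants $t$ with $C_i(t)\in A_i$.

We need two elementary facts.

**(F1)** If the points of $A$ are at least $\Delta$ apart, then $A+[0,s[$ occupies at most $\min\{s,\Delta\}$ of any interval of length $\Delta$.

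Indeed, let $s<\Delta$. If the interval meets two of the sets $[a,a+s[$, it contains a gap of length at least $\Delta-s$ between them. Otherwise the claim is clear.

**(F2)** Let $\mathcal A$ be a finite union of bounded closed intervals, points allowed, and let $s>0$. Fill every gap of $\mathcal A$ of length at most $s$. The result consists of $N$ closed intervals of total length $D$, and $D+sN=|\mathcal A+[0,s[\,|$.

Indeed, $\mathcal A+[0,s[$ is the disjoint union of these intervals, each prolonged by $s$.

Fact (F2) controls one linear combination of duration and frequency. The next lemma turns this into control of each. Divide time into *rounds* $[rT,(r+1)T]$.

**Lemma 2.** *Suppose that in each round, whatever was chosen earlier, and for each $s>0$, there is a choice that jams $N\le\bar N$ closed subintervals of the round, of total length $D\le T$, with*

$$D+sN\le(\rho+\sigma s)T-(1+s). \tag{13}$$

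*Then the choices can be made so that all the jammed intervals lie in an admissible DoS signal whose burst constants depend only on $T,\bar N,\sigma$.*

*Proof.* Keep a vector $Q=(Q_1,Q_2)$, initially $(1,1)$. In each round use the choice for $s=Q_2/Q_1$. Put $e=(D-\rho T,\ N-\sigma T)$ and update

$$Q_j^+=\max\{1,Q_j+e_j\},\qquad j=1,2 .$$

By (13), $Q^\top e\le-(Q_1+Q_2)\le-\|Q\|$. With $b=2+T^2+(\bar N+\sigma T)^2$, it follows that

$$\|Q^+\|^2\le2+\|Q+e\|^2\le\|Q\|^2-2\|Q\|+b .$$

The right-hand side is increasing in $\|Q\|\ge1$ and is below $b^2$ at $\|Q\|=b$. By induction, $\|Q\|\le b$ in every round. Since $Q_j^+\ge Q_j+e_j$, the sum of $e_j$ over any consecutive rounds is at most $b$.

An interval $[\tau,t]$ meets at most $(t-\tau)/T+2$ rounds. It therefore contains at most $b+2\sigma T+\sigma(t-\tau)$ left endpoints of jammed intervals, and a jammed length of at most $b+2T+\rho(t-\tau)$.

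Finally, replace the $j$-th interval $[a,a']$ by $[a,a'+2^{-j}[$, $j\ge1$, and merge intervals that overlap or touch. This creates no new left endpoint and adds at most 1 to the total length. ∎

*Proof of Proposition 2.* Assume $K\ge1$. The function

$$s\mapsto\frac{\rho+\sigma s-F_K((1-\delta)s)}{1+s}$$

is continuous, equals $\rho$ at $0$, and tends to $\sigma$ at infinity. By (4), it is at least $\delta\sigma s/(1+s)$. Its infimum $\gamma$ is therefore positive. Put $T_0=1/\delta$ and $T=(T_0+3)/\gamma>T_0$.

The clocks of agents $i>K$ run at rate 1. Consider one round, with time measured from its start.

- On $[0,T_0]$ the medium is jammed, and clock $i\le K$ runs at rate $1-\delta\theta_i$, where $\theta_i\in[0,\Delta_i]$ is to be chosen. The clock thereby loses exactly $\theta_i$.
- On $[T_0,T]$ the clocks $i\le K$ run at rate $1-\delta$.

All these rates respect (3). Let $\mathcal A$ be the finite set of $t\in\,]T_0,T]$ such that $C_i(t)\in A_i$ for some $i\le K$.

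Fix $s>0$, and draw the $\theta_i$ independently and uniformly. For fixed $t\in[T_0,T]$, the readings $C_i(t)$ are independent, and each is uniform on an interval of length $\Delta_i$. If $t\in\mathcal A+[0,s[$, then $C_i(t)\in A_i+[0,(1-\delta)s[$ for some $i\le K$. By (F1), this has probability at most $F_K((1-\delta)s)$. Integrating over $t$, we find values of the $\theta_i$ for which

$$|\mathcal A+[0,s[\,|\le F_K((1-\delta)s)\,T+s .$$

Cover $\mathcal A$ as in (F2) and add the interval $[0,T_0]$. The resulting choice satisfies

$$
\begin{aligned}
D+sN&\le T_0+2s+F_K((1-\delta)s)\,T\\
&\le(\rho+\sigma s)T+T_0+2s-(T_0+3)(1+s),
\end{aligned}
$$

which implies (13). Also $D\le T$ and $N\le1+K(T/\Delta_K+1)$. Lemma 2 gives an admissible signal that covers every attempt of agents $1,\dots,K$. ∎

*Proof of Proposition 3(ii).* Jam $[0,\Delta_n[$ and all the intervals $[q\tau_f,(q+\rho)\tau_f[$, $q=0,1,\dots$. This signal is admissible, and it meets every closed time interval of length $(1-\rho)\tau_f$.

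An attempt at a reading below $\Delta_n$ is denied if the clock runs at rate 1 until then. Any other attempt comes $g\ge\Delta_n$ local units after the previous attempt, or after the start. By choosing the clock rate, we can make the corresponding real duration any number in $[g,g/(1-\delta)]$. This range has length at least $\delta\Delta_n\ge(1-\rho)\tau_f$. So each attempt of each agent can in turn be placed under DoS. ∎

*Proof of Proposition 4.* Here $\Delta=1$, and we take $C_i(t)=t$. Since $\rho+\sigma>1$, the infimum of $(\rho+\sigma s-\min\{1,s\})/(1+s)$ over $s\ge0$ is positive. Call it $3c$. Then $c<1/3$ and

$$\min\{1,s+2c\}\le\rho+\sigma s-c(1+s).$$

Let $r=\lfloor\frac12\log_2n\rfloor$, and divide $[0,rc[$ into $r$ cells of length $c$. For at least $n/2^r\ge\sqrt n$ agents, the sets $A_i$ meet exactly the same cells. Let $A$ be the set of one of them. All attempts of these agents before time $rc$ are denied if DoS covers $A+[-c,c]$.

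Take an integer $T\ge2/c$. In each round let $\mathcal A$ be the part of $A+[-c,c]$ in that round. It has at most $T+2$ components. By (F1), $|\mathcal A+[0,s[\,|\le T\min\{1,s+2c\}+s$. Hence (F2) yields (13), and Lemma 2 applies. ∎

### D. Convergence Analysis

*Proof of Theorem 2.* (i) We adapt the Lyapunov argument of [1], [3]. Call an execution of step 4 a *move*. Since $\delta\le1/3$, a move started with measured value $a$ lasts between $|a|/(4d_i)$ and $3|a|/(8d_i)$ in real time. The quantity $\operatorname{ave}_i$ changes at rate at most $2d_i$. Throughout the move, therefore, $u_i\operatorname{ave}_i\ge|a|/4\ge\varepsilon/4$.

For $V=\frac12x^\top Lx\ge0$ we have $\dot V=-\sum_iu_i\operatorname{ave}_i$. So the durations of all moves add up to at most $4V_0/\varepsilon$, and there are at most $16d_{\max}V_0/\varepsilon^2$ moves. In particular, $x$ is eventually constant.

Suppose that $t\ge W$ and that no move meets $[t-W,t]$. On this interval $x$ is constant, and every agent attempts at each of its slots. By $(K,W)$-PoC, all but at most $K$ agents poll successfully. Since they do not move, they are in local agreement, and $\operatorname{viol}(x(t))\le K$.

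This applies to all large $t$. The remaining times lie in $[0,W]$, in a move, or within $W$ after one, which gives (10).

(ii) Use the clocks and the signal of Proposition 2. The inputs of the silenced agents do not depend on the initial state. Writing $\pi$ for the projection on the first $K$ coordinates, we have

$$\pi x(t)=\pi x(0)+f(t),$$

with $f$ independent of $x(0)$.

For a set $B$ of $K-1\ge1$ agents, let $\mathcal E_B=\{x:|(Lx)_i|<\varepsilon\text{ for all }i\notin B\}$. Since $G$ is connected, the principal submatrix of $L$ on $I\setminus B$ is invertible. So $x\mapsto(x_B,(Lx)_{I\setminus B})$ is a linear bijection, and $\mathcal E_B$ is the sum of a subspace of dimension $K-1$ and a bounded set. Hence $\pi\mathcal E_B$ lies in a slab of finite width in $\mathbb R^K$. Let $\Sigma$ be the union of these finitely many slabs. If $\operatorname{viol}(x)<K$, then $\pi x\in\Sigma$.

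Choose a ball $\mathcal B\subset\mathbb R^K$ so large that every translate of $\Sigma$ covers at most half of its volume. For each $t=1,2,\dots$, the set $\{p\in\mathcal B:p+f(t)\notin\Sigma\}$ has at least half the volume of $\mathcal B$. Some $p$ thus belongs to infinitely many of these sets. Any initial state with $\pi x(0)=p$ has the required property. ∎

*Proof of Corollary 1.* If $K\ge2$, Theorem 2(ii) rules out (a). If $K\le1$, run the modified protocol with $\varepsilon/n$ in place of $\varepsilon$. At the limit, all agents but at most one have $|\operatorname{ave}_i|<\varepsilon/n$. Since $\sum_i\operatorname{ave}_i=0$, the remaining agent has $|\operatorname{ave}_i|<\varepsilon$.

For $\Delta_1=\Delta_2=\Delta$, the condition $K\le1$ means that $(2-\sigma\Delta)u-u^2>\rho$ for some $u\in[0,1]$. This holds exactly when $1-\sigma\Delta/2>\sqrt\rho$. ∎

*Proof of Theorem 3.* (i) A move raises $x_i$ by at least $\varepsilon/2$ and at most $g$, so no state ever exceeds $\max_jx_j(0)$. There are therefore finitely many moves. Apply PoC after the last one. This gives a set $B$ of at most $K$ agents such that

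$$x_j^*-x_i^*<\varepsilon\qquad\text{for all } i\notin B,\ j\in\mathcal N_i .$$

An agent $j_0$ with maximal initial state never moves. By $(K+1)$-connectivity, each $i\notin B$ is joined to $j_0$ by a path that avoids $B\setminus\{j_0\}$. Summing the inequalities along this path proves the first claim.

For the second, use Proposition 2. Set $x_j(0)=0$ for $j<n$, and let $x_n(0)$ range over $K+1$ positive values more than $2n\varepsilon$ apart. Each silenced agent has the same trajectory in all these cases, so it eventually stays within $n\varepsilon$ of at most one of the values. For some value, all $K$ silenced agents fail.

(ii) The difference $x_j-x_i$ changes at rate at most $d_i+d_j$. As in Theorem 2(i), an active link satisfies $u_{ij}(x_j-x_i)\ge\varepsilon/4$. Thus $\frac12\|x\|^2$ decreases at rate at least $\varepsilon/4$ per active link. Each activation lasts at least $\varepsilon/(4d_{\max})$, so there are finitely many.

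The average is conserved because $u_{ij}=-u_{ji}$. The states stay in their initial range because active links pull their endpoints toward each other. By PoC, $|x_i^*-x_j^*|<\varepsilon$ on all but at most $K$ links. Delete the exceptional links. Within each remaining component, the states differ by less than $n\varepsilon$. If $G$ is $(K+1)$-edge-connected, there is only one component, and the first claim follows.

Under the expansion hypothesis, suppose that no component has more than $n/2$ agents. Then some union of components has between $n/3$ and $2n/3$ agents. It is joined to its complement in $G$ by at least $\beta n/3>K$ links, which is impossible. So one component has more than $n/2$ agents. Its complement has at most $K$ outgoing links, hence at most $K/\beta$ agents. For $i$ in the large component, the bound follows from $|x_i^*-\bar x|\le\frac1n\sum_j|x_i^*-x_j^*|$. ∎

## IV. Numerical Example

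We evaluate (4) at the duty cycle $\rho=0.55$ used in [1], with a common polling interval $\Delta$. For $1\le k\le n$, we have $K\ge k$ exactly when

$$\frac{\Delta}{\tau_f}\ge\nu_k:=\max_{0<u\le1}\frac{1-(1-u)^k-\rho}{u}.$$

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 | 100 |
|---|---|---|---|---|---|---|---|---|
| $\nu_k$ | 0.450 | 0.517 | 0.653 | 0.802 | 0.955 | 1.110 | 1.737 | 15.97 |

Theorem 1 applies for $\Delta/\tau_f<0.45$. For sufficiently small positive drift, consensus of all agents can be guaranteed exactly when $\Delta/\tau_f<\nu_2$. An attacker that switches on once per polling interval can be held to five agents, however large the network. One that switches ten times as often can be held to 62, close to the bound $6.32\,\Delta/\tau_f$ given by (5).

The explicit constants are conservative. For $\tau_f=\Delta$, $m=20$ and $s=0.15\Delta$, formula (7) gives $\delta_0\approx2\cdot10^{-8}$, which is below the tolerance of ordinary quartz clocks. Proposition 3(i) covers $\delta=10^{-5}$ up to $\Delta/\tau_f=40$, with a much larger bound on the loss that is still independent of $n$.

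## V. Conclusion

For polling agents with small positive clock drift, a jammer that knows the protocol and has arbitrary burst constants can silence exactly the number of agents given by (4). The condition of [1] is the case $K=0$, and consensus of all agents is the case $K\le1$. For larger $K$, the attack can be reduced to a bounded number of agent or link failures per window, which a well-connected graph can absorb.

Two questions remain open. At fixed drift, Proposition 3 locates the transition from bounded to total loss only up to a factor that depends on the duty cycle. Also, the lower bound does not cover agents that listen continuously or learn from being polled, and their optimal loss may be smaller.
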